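# A SHARP COMPARISON OF RESTRICTED-GRADIENT AND PARAMETER-SPACE KERNEL LMS ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much the restricted gradient accelerates the kernel least mean square (KLMS) algorithm with a Gaussian kernel. An approximate argument predicts that it reduces the eigenvalue spread $\chi$ to $\sqrt\chi$. We show that the true law is decided by the tail of the input distribution. For Gaussian inputs with covariance $R_u$ and kernel parameter $\sigma$, the spread is reduced to at most $\chi^{(\log\Lambda+o(1))/\log\log\chi}$, where $\Lambda=3+\sigma^2/\lambda_{\min}(R_u)$. For tails $\exp(-\|u\|^\beta)$ with $\beta>2$ the exponent is $(\beta-2)/(2\beta-2)$, and for bounded inputs it is $1/2$. The bounds hold for all dictionaries in a fixed ball, in every dimension, and randomly sampled dictionaries attain them almost surely. The same law governs the time needed to learn an arbitrary system.

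## 1. Introduction

A kernel adaptive filter can be optimized in the space of its coefficients or in a reproducing kernel Hilbert space (RKHS). For a fixed dictionary, the first approach was analyzed by Chen et al. [1]. The second was analyzed by Takizawa, Yukawa and Richard [2], who named it Natural KLMS and proposed their analysis as a basis for comparing the two. We ask the following question: *if the parameter-space algorithm needs $n$ iterations to learn a system, how many can Natural KLMS need with the same dictionary?*

The closest earlier work is by Yukawa and Müller [3]. When the dictionary is a representative sample of the input, they approximate the kernelized autocorrelation matrix by a multiple of the squared Gram matrix. They conclude that the RKHS metric reduces the eigenvalue spread to approximately its square root. Such an approximation does not control the smallest eigenvalue, on which the spread depends.

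Related estimates appear in kernel approximation. Gaussian kernels span nearly polynomial spaces in the flat limit [4], where the spectrum of a Gram matrix of fixed size is known [5]. Upper bounds on Gram eigenvalues follow from approximation arguments [6]. For finitely smooth kernels, the conditioning of autocorrelation-type matrices is bounded in [7]. To our knowledge, no sharp comparison of the two algorithms is available.

In this paper, we answer the question with an explicit function $\Phi$. Theorem 1 shows that each time constant $t$ of the parameter-space algorithm becomes at most $\Phi(t)^{1+o(1)}$. Theorem 2 determines the logarithmic asymptotics of both spreads for sampled dictionaries. It proves the square-root law for bounded inputs and disproves it for Gaussian inputs, where $\Phi$ grows more slowly than every power. Theorem 3 gives the corresponding sharp comparison of the learning curves.

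## 2. Preliminaries

Let $(u_n,d_n)\in\mathbb R^L\times\mathbb R$ be i.i.d. input-output pairs with $0<E(d^2)<\infty$. This includes the model $d=\psi(u)+\nu$ of [2]. Let $\mathcal H$ be the RKHS of $\kappa(x,y)=\exp(-\|x-y\|^2/(2\sigma^2))$ on $\mathbb R^L$. A dictionary is given by distinct centers $c_1,\dots,c_r$, and its subspace $\mathcal M$ consists of the functions
$$f_\alpha:=\sum_{j=1}^r\alpha_j\kappa(\cdot,c_j).$$
Put $\kappa_n:=[\kappa(u_n,c_j)]_j$, $G:=[\kappa(c_i,c_j)]_{i,j}$, $R_\kappa:=E(\kappa_n\kappa_n^{\sf T})$ and $\|f\|_u^2:=E(f(u)^2)$. Then
$$\|f_\alpha\|_{\mathcal H}^2=\alpha^{\sf T}G\alpha,\qquad \|f_\alpha\|_u^2=\alpha^{\sf T}R_\kappa\alpha,\qquad \|f_\alpha\|_u\le\|f_\alpha\|_{\mathcal H}\le\|\alpha\|_1 .$$
Every input below has a density that is positive on a ball, so $R_\kappa$ is positive definite by analyticity.

For a polynomial $P$, we write $\|P\|_1$ and $\|P\|_2$ for the norms of its coefficient vector. The number of monomials of degree at most $m$ is $N_m:=\binom{m+L}{L}$. Constants $C$ may change from line to line.

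## 3. The Natural KLMS algorithm and its counterpart

Starting from $\alpha_0=0$, and with $e_n:=d_n-\kappa_n^{\sf T}\alpha_n$, the parameter-space and Natural KLMS algorithms are, respectively,
$$\alpha_{n+1}=\alpha_n+\mu e_n\kappa_n,\qquad\qquad \alpha_{n+1}=\alpha_n+\eta e_nG^{-1}\kappa_n .$$
Denote their mean squared errors (MSEs) $E(e_n^2)$ by $J_n$ and $\tilde J_n$. As observed in [2], the second is the LMS algorithm with regressor $\tilde\kappa_n=G^{-1/2}\kappa_n$ and autocorrelation matrix $\tilde R_\kappa=G^{-1/2}R_\kappa G^{-1/2}$.

Let $\lambda_k$ and $\tilde\lambda_k$ be the eigenvalues of $R_\kappa$ and $\tilde R_\kappa$ in decreasing order. The algorithms are stable in the mean for $0<\mu<2/\lambda_1$ and $0<\eta<2/\tilde\lambda_1$. Define the relative time constants and the spreads by
$$\chi_k:=\lambda_1/\lambda_k,\qquad \tilde\chi_k:=\tilde\lambda_1/\tilde\lambda_k,\qquad \chi:=\chi_r,\qquad\tilde\chi:=\tilde\chi_r .$$

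Suppose that $\|c_j\|\le A$ for all $j$. Every entry of $R_\kappa$ is then at least $a:=E\exp(-(\|u\|+A)^2/\sigma^2)>0$. Since $\|\kappa_n\|^2\le r$, $\|\tilde\kappa_n\|\le1$ and $G\preceq rI$, we obtain
$$ar\le\lambda_1\le r,\qquad a\le\tilde\lambda_1\le1. \tag{1}$$

The spreads measure actual learning times. To see this, let $d=\psi(u)$ with $\psi\in\mathcal M$ and $\|\psi\|_u=1$. For $\mu=1/r$, the weight error $v_n$ satisfies $E\|v_{n+1}\|^2\le(1-\lambda_r/r)E\|v_n\|^2$ and $\|v_0\|^2\le1/\lambda_r$. Hence
$$J_n\le\chi\exp(-an/\chi). \tag{2}$$
Conversely, if $\psi$ is the slowest mode of Natural KLMS, Jensen's inequality gives, for every stable step size,
$$\tilde J_n\ge(1-\eta\tilde\lambda_r)^{2n}\ge1-4n/\tilde\chi . \tag{3}$$
Both statements hold with the algorithms interchanged, using $\eta=1$ in (2).

## 4. Performance analysis

### 4.1. Key idea and assumption

**Assumption 1.** The input density $p_u$ is of one of the following types.

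- **(A) Gaussian or heavier tail.** It is continuous and positive, and $-\log p_u(u)=\frac12u^{\sf T}Bu+o(\|u\|^2)$ at infinity for some $B\succeq0$. Put $\Lambda:=3+\sigma^2\lambda_{\max}(B)$ and $\theta:=0$.
- **(B) Lighter tail.** Either it is continuous and positive with $-\log p_u(u)=\|u\|^{\beta+o(1)}$ at infinity, where $2<\beta<\infty$, or it has bounded support and a positive lower bound on some ball, in which case $\beta:=\infty$. Put $\theta:=1-2/\beta$.

The Gaussian input of [2] is of type (A) with $B=R_u^{-1}$. For $t\ge1$, define
$$\Phi(t):=\begin{cases}\Lambda^{\log t/\log\log(t+16)}&\text{in case (A)},\\[2pt] t^{\theta/(1+\theta)}&\text{in case (B)}.\end{cases}$$

The key idea is to bound $\|f_\alpha\|_{\mathcal H}$ in terms of $\|f_\alpha\|_u$ and $\|\alpha\|_1$, without reference to the number or spacing of the centers. In the proofs, we rescale the input so that $\sigma=1$.

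The functions $e^{-\|u\|^2/2}u^{\mathbf k}/\sqrt{\mathbf k!}$, indexed by multi-indices $\mathbf k$, form an orthonormal basis of $\mathcal H$ [8]. Let $\mathcal P_m$ be the span of those with $|\mathbf k|\le m$, and let $\Pi_m$ be the orthogonal projection onto it. Thus $\Pi_m$ truncates the Taylor series of $e^{\|u\|^2/2}f(u)$. Define the nondecreasing sequence
$$M_m:=\max_{0\ne g\in\mathcal P_m}\frac{\|g\|_{\mathcal H}^2}{\|g\|_u^2}\ \ge1 .$$

**Lemma 1.** *As $m\to\infty$, $\log M_m\sim m\log\Lambda$ in case (A), and $\log M_m\sim\theta m\log m$ in case (B).*

*Proof:* For $g=e^{-\|u\|^2/2}P$, we have $\|g\|_{\mathcal H}^2=\sum\mathbf k!P_{\mathbf k}^2$ and $\|g\|_u^2=\int P^2w$, where $w:=e^{-\|u\|^2}p_u$.

In case (A), for every small $\epsilon>0$, the weight $w$ lies between constant multiples of the centered Gaussian densities with precision matrices $B+(2\pm\epsilon)I$. By rotation invariance, it suffices to treat a product of Gaussian densities with variances $\tau_l<1$. The monic Hermite polynomial for variance $\tau$ is
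$$\sum_j\frac{k!}{j!(k-2j)!}(-\tau/2)^ju^{k-2j},$$
and its weighted squared norm is $k!\tau^k$. The ratio of its two squared norms is therefore
$$\sum_j\frac{k!}{j!^2(k-2j)!}\frac{\tau^{2j-k}}{4^j}=\frac1{2\pi}\int_0^{2\pi}(\tau^{-1}+\cos\phi)^k\,d\phi .$$
This is at most $(1+\tau^{-1})^k$, and its $k$-th root tends to $1+\tau^{-1}$.

Products of these polynomials are orthogonal for the weight, and their ratios multiply. By the Cauchy–Schwarz inequality, $M_m$ lies between the maximum and the sum of the $N_m$ ratios. Hence $M_m^{1/m}\to1+\max_l\tau_l^{-1}$. Letting $\epsilon\to0$ proves case (A).

In case (B), the tail condition gives
$$E\|u\|^{2m}\le m^{(1-\theta+o(1))m}, \tag{4}$$
so $P=u_1^m$ yields the lower bound. For the upper bound, expansion in Legendre polynomials on any fixed cube $K$ gives $\|P\|_1\le C^m\|P\|_{L^2(K)}$. Since $\|g\|_{\mathcal H}\le m^{m/2}\|P\|_1$, this settles $\beta=\infty$.

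For finite $\beta$, take $\beta'>\beta$ and $h=m^{1/\beta'}$. For large $m$, we have $w\ge e^{-m}$ on $[-h,h]^L$. Applying the cube inequality to $P(h\,\cdot)$ gives
$$\|g\|_{\mathcal H}\le(\sqrt m/h)^m\sum|P_{\mathbf k}|h^{|\mathbf k|}\le(C\sqrt m/h)^m\|g\|_u .$$
Let $\beta'\downarrow\beta$. □

We next estimate the truncation error. For $\|c\|\le A$,
$$\|(I-\Pi_m)\kappa(\cdot,c)\|_{\mathcal H}^2=e^{-\|c\|^2}\sum_{i>m}\frac{\|c\|^{2i}}{i!}\le\frac{A^{2m+2}}{(m+1)!}. \tag{5}$$
The Taylor remainder of $e^t$ is at most $|t|^{m+1}\max(1,e^t)/(m+1)!$ in absolute value. Taking $t=\langle c,u\rangle$, we also obtain
$$|[(I-\Pi_m)\kappa(\cdot,c)](u)|\le\frac{(A\|u\|)^{m+1}}{(m+1)!}. \tag{6}$$

Bound the $\|\cdot\|_u$ norm of this error by (5) in case (A), and by (4) and (6) in case (B). Lemma 1 then provides a sequence $\omega_m=m^{-m/2+o(m)}$, independent of $A$ and of the dictionary, such that
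$$\max\Big\{\|(I-\Pi_m)f_\alpha\|_{\mathcal H},\ \sqrt{M_m}\,\|(I-\Pi_m)f_\alpha\|_u\Big\}\le A^{m+1}\omega_m\|\alpha\|_1 . \tag{7}$$
Applying the definition of $M_m$ to $\Pi_mf_\alpha$, we arrive at
$$\|f_\alpha\|_{\mathcal H}\le\sqrt{M_m}\,\|f_\alpha\|_u+2A^{m+1}\omega_m\|\alpha\|_1 . \tag{8}$$

**Lemma 2.** *Fix $A,b,\epsilon>0$. There is a constant $C$ such that, for every dictionary with $\|c_j\|\le A$ and every $t\ge1$,*
$$\|f_\alpha\|_u^2\le b,\quad\|\alpha\|_1^2\le bt\quad\Longrightarrow\quad\|f_\alpha\|_{\mathcal H}^2\le C\,\Phi(t)^{1+\epsilon}.$$

*Proof:* For bounded $t$, use $\|f_\alpha\|_{\mathcal H}\le\|\alpha\|_1$. For large $t$, use (8).

In case (A), take $m=\lceil(1+\epsilon/2)\log t/\log\log t\rceil$. Then $M_m=\Phi(t)^{1+\epsilon/2+o(1)}$, and the last term of (8) tends to zero.

In case (B), take $m=\lceil\log t/((1+\theta)\log\log t)\rceil$. Then $m^m=t^{1/(1+\theta)+o(1)}$, and the square of each term is at most $t^{\theta/(1+\theta)+o(1)}$. □

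### 4.2. Mean weight error analysis

The $k$-th modes of the mean weight errors decay as $(1-\mu\lambda_k)^n$ and $(1-\eta\tilde\lambda_k)^n$. Lemma 2 compares all of them.

**Theorem 1 (Comparison of the modes).** *Let Assumption 1 hold, and fix $A,\epsilon>0$. There is a constant $C$ such that every dictionary with $\|c_j\|\le A$, of any size $r$, satisfies*
$$\tilde\chi_k\le C\,\Phi(\chi_k)^{1+\epsilon},\qquad1\le k\le r .$$

*Proof:* On the span of the first $k$ eigenvectors of $R_\kappa$, (1) gives $\|\alpha\|_1^2\le r\|\alpha\|^2\le(\chi_k/a)\|f_\alpha\|_u^2$. By Lemma 2 and homogeneity,
$$\alpha^{\sf T}G\alpha\le C\Phi(\chi_k)^{1+\epsilon}\,\alpha^{\sf T}R_\kappa\alpha$$
on this subspace. The Courant–Fischer theorem gives $1/\tilde\lambda_k\le C\Phi(\chi_k)^{1+\epsilon}$, and $\tilde\lambda_1\le1$. □

Some restriction on the radius is necessary. With two centers $0$ and $c$, letting $\|c\|\to\infty$ gives $G\to I$ and $\tilde\chi\sim\chi\to\infty$.

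To show that $\Phi$ cannot be improved, we turn to sampled dictionaries. Let $c_1,c_2,\dots$ be i.i.d. with a density $p_c$ such that $(1+\|c\|)^kp_c(c)$ is bounded for every $k$. For Gaussian or uniform inputs, one may take $p_c=p_u$. Until the end of this subsection, put
$$D:=(L!\,r)^{1/L},\qquad A:=\max\{2,\|c_1\|,\dots,\|c_r\|\}.$$
The Borel–Cantelli lemma gives $A=D^{o(1)}$ almost surely. The next lemma shows that the centers allow stable interpolation just above degree $D$, and stably determine polynomials just below it.

**Lemma 3.** *Almost surely, for each $\epsilon\in(0,1)$ there is a constant $C$ such that the following hold for all large $r$.*

*(i) For each $j\le r$, some polynomial $\ell_j$ of degree at most $(1+\epsilon)D$ satisfies $\ell_j(c_i)=\delta_{ij}$ for all $i\le r$, and $\|\ell_j\|_1\le A^{CD}$.*

*(ii) Every polynomial $Q$ of degree at most $(1-\epsilon)D$ satisfies $\|Q\|_1\le A^{CD}\max_{j\le r}|Q(c_j)|$.*

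*Proof:* **Step 1: a negative moment.** Let $Q$ have degree at most $m\ge1$ and leading coefficient $1$ in the lexicographic order. Factor it in $u_1$, factor its leading coefficient in $u_2$, and continue. Almost everywhere, $Q$ is then a product of at most $m$ factors $u_l-z$, where each complex $z$ depends only on $u_{l+1},\dots,u_L$.

Add factors $1$ until there are $m$. By the arithmetic–geometric mean inequality, $|Q|^{-1/(2m)}$ is at most the average of the quantities $|\text{factor}|^{-1/2}$. Moreover,
$$p_c(u)\le C\prod_l(1+u_l^2)^{-1},\qquad\sup_{z\in\mathbb C}\int\frac{|t-z|^{-1/2}}{1+t^2}\,dt<\infty .$$
Integrating each term first in its own variable $u_l$, we find $E|Q(c_1)|^{-1/(2m)}\le C_0$, where $C_0$ depends only on $p_c$.

**Step 2: determinants of all subsets.** For $1\le s<r$, let $m=m(s)$ be the least integer with $N_m\ge s+1$. Since $m^L/L!\le N_{m-1}\le s$,
$$m(s)\le D(s/r)^{1/L},\qquad s\le N_m\le(L+1)^m. \tag{9}$$
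Fix $s+1$ monomials $1=\pi_0<\dots<\pi_s$ of degree at most $m$, in lexicographic order. For a set of $s+1$ centers, let $\Delta:=|\det[\pi_k(c_i)]|$.

The ratio of two successive leading minors is the value, at the new center, of a polynomial as in Step 1 that is determined by the previous centers. Successive conditioning gives $E\Delta^{-1/(2m)}\le C_0^s$. By Markov's inequality,
$$\Delta\ge\big[C_0(3r/s)^5\big]^{-2ms} \tag{10}$$
fails with probability at most $(3r/s)^{-5s}$.

There are at most $r(3r/s)^s$ such sets, and $(3r/s)^s\ge r$. The total failure probability over all sets and all $s$ is thus at most $r^{-2}$. Almost surely, (10) therefore holds for all sets once $r$ is large.

**Step 3: proof of (i).** Fix $j$, a number $\delta\in(0,1)$, and any $s$ centers other than $c_j$. The corresponding vectors
$$x_i:=[\pi_k(c_i)-\pi_k(c_j)]_{k=1}^s$$
have norms at most $H:=2\sqrt sA^m$. Their absolute determinant is the number $\Delta$ for these centers together with $c_j$.

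We select a subset of maximal volume, a device familiar from matrix approximation [9]. Let $V_k$ be the largest volume spanned by $k$ of the vectors, with $V_0=1$, and let $k_0=\lfloor(1-\delta)s\rfloor$. Then
$$\prod_{k=k_0+1}^s\frac{V_k}{V_{k-1}}\ge\Delta H^{-s},\qquad \Delta H^{-s}\le1 .$$
Hence some $k>(1-\delta)s$ satisfies $V_k/V_{k-1}\ge h:=(\Delta H^{-s})^{1/(\delta s)}$.

In a subset attaining $V_k$, each vector is at distance at least $h$ from the span of the others. The sum $y$ of its dual basis therefore has $\|y\|\le s/h$ and satisfies $\langle y,x_i\rangle=1$ on the subset. The polynomial
$$Q:=1-\sum_{l=1}^sy_l\big(\pi_l-\pi_l(c_j)\big)$$
equals $1$ at $c_j$ and vanishes at more than $(1-\delta)s$ of the chosen centers. By (9) and (10), $\|Q\|_1\le(Ar/s)^{Cm(s)}$, with $C$ depending on $\delta$.

Start with all $r-1$ other centers, and repeat the construction on the remaining ones until none is left. Let $\ell_j$ be the product of the resulting polynomials. The successive sizes satisfy $s_i\le\delta^ir$, so (9) gives
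$$\sum_im(s_i)\le\frac D{1-\delta^{1/L}},\qquad\sum_im(s_i)\log\frac r{s_i}\le2LD\sum_{i\ge0}\delta^{i/(2L)} .$$
Since $\|\cdot\|_1$ is submultiplicative, a sufficiently small $\delta$ proves (i).

**Step 4: proof of (ii).** Let $m$ be the greatest integer with $N_m\le r$, so that $m\sim D$ and $N_m\sim r$. Let $V$ be the square matrix evaluating all monomials of degree at most $m$ at the first $N_m$ centers. Its singular values are at most $rA^m$, and (10) gives $|\det V|\ge C^{-mN_m}$.

Take $Q\ne0$ as in (ii), and put $t:=\max_j|Q(c_j)|/\|Q\|_1$ and $m':=\lfloor\epsilon D/2\rfloor$. For large $r$, the products $QP$ with $\deg P\le m'$ form an $N_{m'}$-dimensional space of polynomials of degree at most $m$. Mahler's inequality [10] gives
$$\|Q\|_1\|P\|_1\le2^{L\deg(QP)}\|QP\|_2 .$$
Thus $V$ has norm at most $t\sqrt r(2^LA)^m$ on this space, and at least $N_{m'}$ singular values obey that bound. Consequently,
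$$C^{-mN_m}\le t^{N_{m'}}\big[r(2^LA)^m\big]^{N_m}.$$
Since $N_m/N_{m'}$ is bounded, $t\ge A^{-CD}$. □

**Theorem 2 (Spreads of a sampled dictionary).** *Let Assumption 1 hold. Almost surely, as $r\to\infty$,*
$$\log\operatorname{cond}(G)\sim D\log D,\qquad\log\chi\sim(1+\theta)D\log D,$$
$$\log\tilde\chi\sim\begin{cases}D\log\Lambda&\text{in case (A)},\\ \theta D\log D&\text{in case (B)}.\end{cases}$$
*In particular, $\tilde\chi=\Phi(\chi)^{1+o(1)}$.*

*Proof:* The largest eigenvalues of all three matrices lie between $\|\kappa(\cdot,c_1)\|_u^2$ and $r$. Their logarithms are $o(D)$, so only the smallest eigenvalues matter. Note also that $r$, $A^{CD}$ and $e^{A^2/2}$ are all $D^{o(D)}$.

*Upper bounds.* The reproducing property gives
$$\alpha_je^{-\|c_j\|^2/2}=\big\langle f_\alpha,\ e^{-\|\cdot\|^2/2}\ell_j\big\rangle_{\mathcal H},$$
and the second function has norm at most $\sqrt{(\deg\ell_j)!}\,\|\ell_j\|_1$. As $\epsilon$ in Lemma 3(i) is arbitrary,
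$$\|\alpha\|_1\le D^{(1/2+o(1))D}\|f_\alpha\|_{\mathcal H} \tag{11}$$
uniformly in $\alpha$. This bounds $1/\lambda_{\min}(G)$.

Insert (11) into (8) with $m=\lceil(1+\epsilon)D\rceil$. The last term is eventually at most $\frac12\|f_\alpha\|_{\mathcal H}$, so $1/\tilde\lambda_r\le4M_m$. Lemma 1 and the inequality $\lambda_r\ge\tilde\lambda_r\lambda_{\min}(G)$ give the other two upper bounds.

*Lower bounds for $\operatorname{cond}(G)$ and $\chi$.* Take the greatest $m$ with $N_m<r$. Some $\alpha\ne0$ satisfies $\Pi_mf_\alpha=0$. By (7) and Lemma 1,
$$\lambda_{\min}(G)\le D^{-(1-o(1))D},\qquad\lambda_r\le D^{-(1+\theta-o(1))D}.$$

*Lower bound for $\tilde\chi$.* Fix $\epsilon\in(0,1/2)$, and let $m=\lfloor(1-\epsilon)D\rfloor$ and $m'=\lfloor(1-2\epsilon)D\rfloor$. Choose $g\in\mathcal P_{m'}$ with $\|g\|_{\mathcal H}=1$ and $\|g\|_u^2=1/M_{m'}$. For every $h=e^{-\|u\|^2/2}Q\in\mathcal P_m$, Lemma 3(ii) gives
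$$|\langle g,h\rangle_{\mathcal H}|\le\|\Pi_{m'}h\|_{\mathcal H}\le\sqrt{m'!}\,\|Q\|_1\le\sqrt{m'!}\,D^{o(D)}\max_j|h(c_j)| .$$
By the Hahn–Banach theorem, this functional equals $\sum_j\alpha_jh(c_j)$ for some $\alpha$ with $\|\alpha\|_1\le\sqrt{m'!}\,D^{o(D)}$. Equivalently, $\Pi_mf_\alpha=g$, and hence $\|f_\alpha\|_{\mathcal H}\ge1$.

The right side of (7) is now at most $D^{-(\epsilon/2-o(1))D}$. Since $M_m\ge M_{m'}$, we eventually have $\|f_\alpha\|_u\le2M_{m'}^{-1/2}$. Thus $1/\tilde\lambda_r\ge M_{m'}/4$. Apply Lemma 1 and let $\epsilon\to0$. □

Centers drawn uniformly from a fixed ball show that Theorem 1 is sharp, including the constant $\Lambda$.

Theorem 2 also locates the error in the approximation $R_\kappa\approx G^2/r$. It predicts $\log\chi\sim2D\log D$, which is correct only when $\theta=1$. For Gaussian inputs, $R_\kappa$ has the same logarithmic spread as $G$ itself, to leading order.

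### 4.3. Mean-square error analysis

A particular system need not excite the slowest mode. We therefore compare the learning curves directly, allowing arbitrary noise and modeling error.

**Theorem 3 (Comparison of the learning curves).** *Let Assumption 1 hold, and fix $A>0$ and $\epsilon\in(0,1)$.*

*(i) There is a constant $C$ such that, for every dictionary with $\|c_j\|\le A$, every output $d$, all step sizes $0<\mu<2/\lambda_1$ and $0<\eta<1$, and all $n,N\ge1$,*
$$\frac1N\sum_{i=0}^{N-1}\tilde J_i\le\frac{J_n}{1-\eta}+\frac{C\,\Phi(n)^{1+\epsilon}}{\eta N}E(d^2).$$

*(ii) There is a sequence of such dictionaries, noiseless systems with $E(d^2)=1$, and times $n\to\infty$, for which $J_n\to0$ with $\mu=1/r$, while $\tilde J_i\ge1-o(1)$ uniformly over all stable $\eta$ and all $i\le\Phi(n)^{1-\epsilon}$.*

*Proof:* (i) Normalize $E(d^2)=1$. Let $p_k$ be the coordinates of $E(d_n\kappa_n)$ in an eigenbasis of $R_\kappa$. Nonnegativity of the minimum MSE gives $\sum_kp_k^2/\lambda_k\le1$.

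The mean $\bar\alpha$ of the $n$-th parameter-space iterate has coordinates $b_kp_k/\lambda_k$, where
$$0\le b_k:=1-(1-\mu\lambda_k)^n\le\min\{2,n\mu\lambda_k\}.$$
For $f:=f_{\bar\alpha}$, it follows that $\|f\|_u^2\le4$ and $\|\bar\alpha\|_1^2\le2rn\mu\le4n/a$. Lemma 2 gives $\|f\|_{\mathcal H}^2\le C\Phi(n)^{1+\epsilon}$. Moreover, $z_i:=d_i-f(u_i)$ satisfies $E(z_i^2)\le J_n$ by Jensen's inequality.

We finish with the standard relative-loss argument [11]. Let $\varphi_i$ and $e_i$ be the filter and error of Natural KLMS. Since $f\in\mathcal M$ and $\|\tilde\kappa_i\|\le1$,
$$\|\varphi_{i+1}-f\|_{\mathcal H}^2-\|\varphi_i-f\|_{\mathcal H}^2\le2\eta e_i(z_i-e_i)+\eta^2e_i^2\le-\eta e_i^2+\frac\eta{1-\eta}z_i^2 .$$
Sum over $i<N$, take expectations, and divide by $\eta N$.

(ii) Draw the centers uniformly from the ball, and fix a realization satisfying Theorem 2. Let $\psi$ be the slowest mode of Natural KLMS, and put $n=\lceil2a^{-1}\chi\log\chi\rceil$. Then (2) gives $J_n\le1/\chi\to0$. Since $\log\Phi(n)\sim\log\Phi(\chi)\sim\log\tilde\chi$, we have $\Phi(n)^{1-\epsilon}=o(\tilde\chi)$. The claim follows from (3). □

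Thus, to any fixed tolerance, Natural KLMS reaches within $\Phi(n)^{1+o(1)}$ iterations the MSE that the parameter-space algorithm reaches after $n$.

We remark that Lemma 2 remains true when $\|\cdot\|_u$ is replaced by a larger norm. Consequently, Theorems 1 and 3(i) hold with $\Phi(t)=\sqrt t$ for *every* input density that has a positive lower bound on some ball.

## 5. Examples

The laws for several inputs are as follows.

| Input | Relation for sampled dictionaries |
|---|---|
| Uniform on a box | $\tilde\chi=\chi^{1/2+o(1)}$ |
| Density proportional to $\exp(-\lVert u\rVert^4)$ | $\tilde\chi=\chi^{1/3+o(1)}$ |
| Gaussian | $\tilde\chi=\chi^{(\log\Lambda+o(1))/\log\log\chi}$ |
| Laplace or Student | $\tilde\chi=\chi^{(\log3+o(1))/\log\log\chi}$ |

Both experiments of [2] have $L=2$ and a Gaussian input marginal with $\lambda_{\min}(R_u)=0.125$. Their kernel parameters $0.7$ and $0.75$ give $\Lambda=6.92$ and $\Lambda=7.5$. If $r$ centers are drawn independently from that marginal, then
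$$\tilde\chi=\Lambda^{(1+o(1))\sqrt{2r}},\qquad\chi=r^{(1+o(1))\sqrt{r/2}} .$$

The first experiment of [2] uses a uniform grid. For $r$ equally spaced points in a fixed interval, the Lagrange polynomials have degree $r-1$ and coefficient norms at most $C^r$. Both parts of Lemma 3 follow, so Theorem 2 holds for these points as well.

For a product grid in a fixed cube and an input with i.i.d. components, the three matrices are Kronecker powers of their scalar versions. Theorem 2 then holds with $D=Lr^{1/L}$. For both algorithms, the logarithmic spread of the grid therefore exceeds that of a sampled dictionary by the asymptotic factor $L/(L!)^{1/L}$, which is $\sqrt2$ in the plane.

These statements are asymptotic in a fixed dimension. Since $1/\log\log\chi$ decreases slowly, they do not exclude a good fit of the square-root law for small dictionaries.

## 6. Conclusion

This paper compared the Natural KLMS and parameter-space KLMS algorithms for a fixed dictionary and i.i.d. data. The square-root law is an upper bound, up to an arbitrarily small loss in the exponent, and it is attained for bounded inputs. For Gaussian inputs, the restricted gradient replaces a learning time $n$ by at most $n^{(\log\Lambda+o(1))/\log\log n}$, and the constant $\Lambda=3+\sigma^2/\lambda_{\min}(R_u)$ is optimal. The sharp law for dictionaries whose radius grows like $\sqrt{\log n}$ is not determined here.
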